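\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Lam}{\Lambda}
\newcommand{\tLam}{\tilde{\Lambda}}
\newcommand{\DL}{\Delta\Lambda}
\newcommand{\tu}{\tilde{u}}
\newcommand{\tL}{\widetilde{\mathcal{L}}}
\newcommand{\tK}{\widetilde{\mathcal{K}}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}

\title{A short proof of the convergence criteria for relaxation-based parameter estimation in finite dimensions, with a correction to the multi-parameter Newton scheme}
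\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article revisits the convergence criteria of Martinez, Murri, and Whitehead for the Relaxation Newton Iteration (RNI) and Relaxation Least Squares (RLS) algorithms in finite-dimensional dissipative systems. As in their work, we assume that the nudged state synchronizes up to the parameter error, that the update matrices are invertible, and that the iterates remain in a bounded admissible set. We deduce both criteria from one elementary estimate for a single update, which replaces two inductive proofs. For RLS, and for RNI with one parameter, we recover the original results under fewer side conditions. For RNI with several parameters, we prove the original statement with constants that grow with the nudging strength. A linear example shows that this growth is unavoidable, so the version asserted by the original proof is false. That version holds, by the same short argument, for a blockwise form of RNI with any number of parameters.
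\end{abstract}

\section{Introduction}

The subject of this article is the convergence theory of two algorithms that estimate the parameters of a dissipative system while it is being observed. The \textit{relaxation Newton iteration} (RNI) goes back to E.~Carlson, J.~Hudson, and A.~Larios \cite{CHL}. The \textit{relaxation least squares} (RLS) algorithm goes back to B.~Pachev, J.P.~Whitehead, and S.~McQuarrie \cite{PWM} and to J.~Murri \cite{Murri}. V.R.~Martinez, J.~Murri, and J.P.~Whitehead \cite{MMW} formulated both for a general class of finite-dimensional systems, and their main results are one convergence criterion for each \cite[Theorems 2.1 and 2.2]{MMW}. Our purpose is to give one short proof of the two criteria. All references to \cite{MMW} are to the arXiv version of August 2024.

In \cite{MMW}, the error after an update is represented through an energy identity for RNI and through the normal equations for RLS. Each representation is split into two terms, which are estimated separately. Because the nonlinearity is only locally Lipschitz, each proof is then run as an induction: the earlier contractions bound the parameter error, a condition on the nudging strength turns this into a bound on the state, and that bound permits the next contraction.

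We keep from \cite{MMW} the idea of controlling the new parameter error by the state error through a Lipschitz estimate. Two observations replace the rest.
\begin{itemize}
\item The observed error equation is a linear system for the parameter error, with a known matrix $A$. A consistent update applies a left inverse $R$ of $A$ to it. The errors committed are then multiplied by at most $\|R\|$, however $R$ was obtained.
\item No a priori bound on the nudged state is needed. If the state error is at most $1$, one fixed Lipschitz constant applies. If it exceeds $1$, the desired estimate holds because the admissible set is bounded and $\|R\|\|A\|\geq1$.
\end{itemize}
Each update can therefore be treated by itself (Lemma~\ref{lem:step}), and each theorem reduces to writing down $R$.

This point of view also exposes a problem. With $p\geq2$ parameters, the matrix $R$ belonging to the RNI formula of \cite{MMW} has rank one, so it is not a left inverse. The statement of \cite[Theorem 2.1]{MMW} asks only for some sequence of positive constants, and we prove it in that form for every $p$. The proof in \cite{MMW}, however, takes these to be the constants of the synchronization hypothesis, and this is what gives the theorem its force. \textit{That stronger assertion is true for $p=1$ and false for every $p\geq2$.} We prove it for $p=1$, give a counterexample for $p\geq2$, and prove it for all $p$ when RNI is carried out blockwise. The RLS theorem needs no such distinction.

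\subsection{Relation to continuous data assimilation}

Both algorithms are built on the nudging scheme of A.~Azouani, E.~Olson, and E.S.~Titi \cite{AOT}, in which a copy of the model is driven toward the observations by a feedback term of strength $\mu$. If the copy carries incorrect parameters, one expects a residual state error proportional to the parameter error and decreasing in $\mu$. An estimate of this kind depends on the system. It is the hypothesis of the theorems in \cite{MMW} and of ours, and it is the subject of \cite[Section 3]{MMW} in the case of the two-layer Lorenz 96 model.

\subsection{Other convergence analyses}

Before \cite{MMW}, updates of RNI type were analyzed for the Lorenz 63 system in \cite{CHLMNW} and for the two-dimensional Navier--Stokes equations in \cite{Martinez}. Newey, Whitehead, and Carlson \cite{NWC} interpreted such updates as root-finding and optimization methods. They pointed out that one scalar equation underdetermines several parameters, which is the mechanism behind our counterexample. More recently, Newey and Whitehead \cite{NW} justified the sensitivity approximation of \cite{NWC} and analyzed gradient descent, while \cite{ABH,MSW} study time-integrated loss functionals. These works concern different schemes or particular systems, and we know of no proof of the general criteria other than the one in \cite{MMW}. The use of a left inverse is itself classical: it underlies the error formulas for least squares and instrumental variables in system identification \cite[Chapter 7]{Ljung}.

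\subsection{Organization of the paper}

Section~\ref{sect:main} contains the one-step estimate and both theorems. It ends with a supplement, not used in their proofs, showing that for strong nudging the time-derivative hypothesis of RNI follows from the state estimate. Section~\ref{sect:example} gives the counterexample, and Section~\ref{sect:conc} concludes. No result from the cited literature is used in the proofs.

\section{Dynamical parameter recovery via left inverses}\label{sect:main}

\subsection{Standing assumptions}

Vectors carry the Euclidean norm and matrices the operator norm. The reference state $u:[0,\infty)\to\R^d$ solves
\begin{equation}\label{eq:reference}
\dot u=G(u):=\sum_{k=1}^p\lambda_kL_ku+F(u),
\end{equation}
where the $L_k$ are linear, $F$ is locally Lipschitz, and the unknown vector $\Lam=(\lambda_1,\dots,\lambda_p)$ lies in an \textit{admissible set} $\PP\subset\R^p$. In \cite{MMW} the system is dissipative and $\PP$ is bounded and open. We use only that
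\[
U:=\sup_{t\geq0}\|u(t)\|<\infty,\qquad \rho:=\sup_{\tLam\in\PP}\|\tLam-\Lam\|<\infty.
\]
One observes $I_hu$, where $I_h$ is an orthogonal projection. Given proxy parameters $\tLam=(\tilde\lambda_1,\dots,\tilde\lambda_p)$ and a symmetric matrix $M$ with smallest eigenvalue $\mu>0$, the nudged system is
\begin{equation}\label{eq:nudged}
\dot{\tu}=\sum_{k=1}^p\tilde\lambda_kL_k\tu+F(\tu)-MI_h(\tu-u).
\end{equation}
We write
\[
w=\tu-u,\qquad y=I_hw,\qquad \DL=\tLam-\Lam.
\]

Both algorithms start at $t_0=0$ from an estimate of the state and a guess $\Lam^{(0)}\in\PP$. At stage $n\geq0$ they solve \eqref{eq:nudged} on $[t_n,t_{n+1}]$ with $\tLam=\Lam^{(n)}$ and $M=M_n$, continuing from the state reached at $t_n$, and then compute $\Lam^{(n+1)}$. A superscript $(n)$ denotes the value at the end of stage $n$, before the update, and $\mu_n$ is the smallest eigenvalue of $M_n$. The \textit{synchronization hypotheses} for RNI and RLS are, respectively,
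\begin{align}
\mu_n^a\|w^{(n)}\|+\mu_n^b\|\dot y^{(n)}\|&\leq C_n\|\DL^{(n)}\|,\label{hyp:RNI}\\
\mu_n^a\|w^{(n)}\|&\leq C_n\|\DL^{(n)}\|,\label{hyp:RLS}
\end{align}
with constants $C_n>0$ and fixed exponents $a,b$ (called $p,q$ in \cite{MMW}).

In \cite[(2.19), (2.48)]{MMW} these inequalities are assumed at all times beyond a transient. Suitable update times are then obtained by taking any $t_{n+1}\geq t_n+1$ beyond the transient of stage $n$. Our theorems apply to every such choice for which the update is defined.

\subsection{The one-step estimate}

Let $A(x)$ be the $d\times p$ matrix with columns $I_hL_1x,\dots,I_hL_px$. It is linear in $x$, so $\|A(x)\|\leq\beta\|x\|$ for some $\beta>0$. Let $\ell$ be a Lipschitz constant of $I_hG$ on the ball $\|x\|\leq U+1$, and set
\[
D:=\max\{1,\ \ell,\ (2+\rho)\beta(U+1)\}.
\]
This constant does not depend on $M$, $\tLam$, $\tu$, or time. Since $\|I_h\|\leq1$, it can also be chosen independently of $h$.

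Subtracting \eqref{eq:reference} from \eqref{eq:nudged} and applying $I_h$ gives
\begin{equation}\label{eq:error}
I_hMy+\dot y=A\,\DL+r,\qquad A:=A(\tu),\quad r:=I_hG(\tu)-I_hG(u).
\end{equation}
The left side and the matrix $A$ are known to the observer. An update estimates $\DL$ by applying a matrix $R$ to the left side, with or without the term $\dot y$.

\begin{lemma}\label{lem:step}
Fix a time, a $p\times d$ matrix $R$, and $\theta\in\{0,1\}$. Suppose that
\begin{equation}\label{eq:update}
\Lam^+:=\tLam-R\,(I_hMy+\theta\dot y)
\end{equation}
belongs to $\PP$. If $RA=I$, then
\begin{equation}\label{est:step}
\|\Lam^+-\Lam\|\leq D\|R\|\bigl(\|w\|+(1-\theta)\|\dot y\|\bigr).
\end{equation}
If only $\|RA\|\geq1$, the same holds with $D\|R\|\|\DL\|$ added to the right side.
\end{lemma}

\begin{proof}
Under either assumption,
\begin{equation}\label{est:lower}
1\leq\|R\|\|A\|\leq\beta\,(U+\|w\|)\,\|R\|.
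\end{equation}
If $\|w\|>1$, this gives $\|\Lam^+-\Lam\|\leq\rho\leq\rho\beta(U+1)\|R\|\|w\|$, and we are done. If $\|w\|\leq1$, insert \eqref{eq:error} into \eqref{eq:update} to get
\begin{equation}\label{eq:identity}
\Lam^+-\Lam=(I-RA)\DL-Rr+(1-\theta)R\dot y.
\end{equation}
Here $\|r\|\leq\ell\|w\|$. The matrix $I-RA$ vanishes under the first assumption. Under the second, its norm is at most $2\|R\|\|A\|\leq D\|R\|$ by \eqref{est:lower}.
\end{proof}

To pass from one step to convergence we need only the inequality $1-\delta\leq e^{-\delta}$. If $\|\DL^{(n+1)}\|\leq(1-\delta_n)\|\DL^{(n)}\|$ for all $n$, then
\begin{equation}\label{est:product}
\|\DL^{(n)}\|\leq e^{-(\delta_0+\dots+\delta_{n-1})}\|\DL^{(0)}\|.
\end{equation}

\subsection{Convergence analysis of the RNI algorithm}

The RNI update is
\begin{equation}\label{def:RNI}
\Lam^{(n+1)}=\Lam^{(n)}-(\tL^{(n)})^{-1}E^{(n)}.
\end{equation}
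In the \textit{original scheme} \cite[(2.14)]{MMW}, the $p\times p$ matrix $\tL$ is diagonal, and
\begin{equation}\label{def:original}
\tL_{kk}=\tfrac12\lb L_k\tu,y\rb,\qquad E_k=\tfrac12\lb My,y\rb.
\end{equation}
We treat at the same time the \textit{blockwise scheme}
\begin{equation}\label{def:block}
\tL_{kj}=\tfrac12\lb L_j\tu,P_ky\rb,\qquad E_k=\tfrac12\lb My,P_ky\rb,
\end{equation}
where $P_1,\dots,P_p$ are orthogonal projections onto subspaces of the range of $I_h$. The two schemes coincide when $p=1$ and $P_1=I_h$. If each parameter acts in its own block of equations, so that $P_kL_j=0$ for $j\neq k$, then \eqref{def:block} is an equation-by-equation rule of the kind used in \cite{CHLMNW} and \cite[Section 4.1]{MMW}. We do not require this structure.

\begin{theorem}\label{thm:RNI}
Suppose that at stage $n$ the estimate \eqref{hyp:RNI} holds, $\tL^{(n)}$ is invertible, and $\Lam^{(n+1)}\in\PP$. Then
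\begin{equation}\label{est:RNI}
\|\DL^{(n+1)}\|\leq D_*\frac{\hC_n\|I_hw^{(n)}\|\,\|(\tL^{(n)})^{-1}\|}{\mu_n^*}\,\|\DL^{(n)}\|,
\end{equation}
where $\mu_n^*=\min\{\mu_n^a,\mu_n^b\}$, $D_*=\frac12\sqrt p\,D$, and
\[
\hC_n=\begin{cases}
C_n&\text{for the original scheme with $p=1$, and for the blockwise scheme},\\
C_n+\mu_n^*&\text{for the original scheme with $p\geq2$}.
\end{cases}
\]
Let $1-\delta_n$ denote the factor multiplying $\|\DL^{(n)}\|$ in \eqref{est:RNI}. If the hypotheses hold at every stage and $\sum_n\delta_n=\infty$, then $\Lam^{(n)}\to\Lam$.
\end{theorem}

\begin{proof}
We omit the superscript $(n)$. Let $V$ be the $d\times p$ matrix whose $k$th column is $y$ in the original scheme and $P_ky$ in the blockwise scheme. Its columns lie in the range of $I_h$, so $E=\frac12V^TI_hMy$. Hence \eqref{def:RNI} is \eqref{eq:update} with
\[
\theta=0,\qquad R=\tfrac12\tL^{-1}V^T,\qquad \|R\|\leq\tfrac12\sqrt p\,\|y\|\,\|\tL^{-1}\|.
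\]
In the blockwise scheme $\tL=\frac12V^TA$, so $RA=I$. In the original scheme $\tL$ is the diagonal part of $\frac12V^TA$, so $RA$ has unit diagonal. Thus $\|RA\|\geq1$, and $RA=I$ if $p=1$. By \eqref{hyp:RNI} we have $\|w\|+\|\dot y\|\leq C_n\|\DL\|/\mu_n^*$, so Lemma~\ref{lem:step} gives \eqref{est:RNI}. Convergence follows from \eqref{est:product}.
\end{proof}

\begin{remark}\label{rem:RNI}
For the original scheme, this is the conclusion of \cite[Theorem 2.1]{MMW}, with $\hC_n$ as the constants whose existence is asserted there. We have not used the bound $\|\DL^{(0)}\|\leq\rho_0$, the lower bound on $\mu_n$, or the condition $0<\delta_n<1$ imposed in that theorem.

For the original scheme with $p\geq2$, however, the result is not a useful criterion: by \eqref{est:lower}, the factor $1-\delta_n$ exceeds $1$ whenever $\|w^{(n)}\|\leq1$. The proof in \cite{MMW} arrives at $\hC_n=C_n$ because the sum over all parameters in \cite[(2.7)]{MMW} is replaced by its $k$th term in \cite[(2.15)]{MMW}. This amounts to omitting $(I-RA)\DL$ from \eqref{eq:identity}. Section~\ref{sect:example} shows that no other argument can recover $\hC_n=C_n$ in this case.
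\end{remark}

\subsection{Convergence analysis of the RLS algorithm}

The RLS update \cite[(2.41)]{MMW} is the least squares solution of $A\Lam^{(n+1)}=f$ at the end of stage $n$:
\begin{equation}\label{def:RLS}
\Lam^{(n+1)}=(\tK^{(n)})^{-1}(A^{(n)})^Tf^{(n)},\qquad \tK:=A^TA,\quad f:=I_h\dot u-I_hF(\tu).
\end{equation}

\begin{theorem}\label{thm:RLS}
Suppose that at stage $n$ the estimate \eqref{hyp:RLS} holds, $\tK^{(n)}$ is invertible, and $\Lam^{(n)},\Lam^{(n+1)}\in\PP$. Then
\begin{equation}\label{est:RLS}
\|\DL^{(n+1)}\|\leq D\,\frac{C_n\|(\tK^{(n)})^{-1}\|^{1/2}}{\mu_n^a}\|\DL^{(n)}\|
\leq D_*\frac{\hC_n\|(\tK^{(n)})^{-1}\|}{\mu_n^a}\|\DL^{(n)}\|,
\end{equation}
where $D_*=\beta D$ and $\hC_n=C_n(U+\rho C_n\mu_n^{-a})$. If $\mu_n^a\geq cC_n$ for a fixed $c>0$, one may instead take $D_*=\beta D(U+\rho/c)$ and $\hC_n=C_n$.

Let $1-\delta_n$ denote either factor multiplying $\|\DL^{(n)}\|$ in \eqref{est:RLS}. If the hypotheses hold at every stage and $\sum_n\delta_n=\infty$, then $\Lam^{(n)}\to\Lam$.
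\end{theorem}

\begin{proof}
We again omit the superscript. Applying $I_h$ to \eqref{eq:nudged} gives $f=A\tLam-I_hMy-\dot y$. Hence \eqref{def:RLS} is \eqref{eq:update} with
\[
\theta=1,\qquad R=\tK^{-1}A^T,\qquad RA=I,\qquad \|R\|^2=\|RR^T\|=\|\tK^{-1}\|.
\]
Lemma~\ref{lem:step} and \eqref{hyp:RLS} give the first inequality. For the second, \eqref{est:lower} gives $\|R\|\leq\beta(U+\|w\|)\|R\|^2$, and $\|w\|\leq\rho C_n\mu_n^{-a}$ by \eqref{hyp:RLS}. The last quantity is at most $\rho/c$ if $\mu_n^a\geq cC_n$. Convergence follows from \eqref{est:product}.
\end{proof}

\begin{remark}
This contains \cite[Theorem 2.2]{MMW}, whose estimate is the outer inequality in \eqref{est:RLS}. The lower bound on the nudging strength imposed there, written as in \cite[(2.33)]{MMW}, is
\[
\mu_n^a\geq C_n\,\rho_0\sup_{t\geq t_{n+1}}\|u(t)\|.
\]
It allows $c=\rho_0\limsup_{t\to\infty}\|u(t)\|$, and hence $\hC_n=C_n$, unless $u(t)\to0$. In that degenerate case the first choice of $\hC_n$, which needs no condition on $\mu_n$, supplies the constants required by the statement.
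\end{remark}

\begin{remark}
Lemma~\ref{lem:step} and Theorem~\ref{thm:RLS} do not use the orthogonality of $I_h$. The lemma also covers the choice $R=\tK^{-1}A^T$, $\theta=0$. For $M=\mu I$, this is the Gauss--Newton update with approximate sensitivities of \cite[(14), (26)]{NWC}.
\end{remark}

\subsection{The hypothesis on the time derivative}

The proofs of both theorems are now complete. In applying them to the Lorenz 96 model, \cite{MMW} proves a state estimate (Lemma 3.3 there) and then differentiates the system to obtain a second, longer estimate for the time derivative (Lemma 3.4 there). The second step can be done once for all systems of the form \eqref{eq:reference}. We subtract the quasi-static response, a standard device that is applied to sensitivities in \cite[Theorem 4.3]{NW}. Put $U':=\sup_{t\geq0}\|G(u(t))\|<\infty$.

\begin{proposition}\label{prop:dot}
Fix $\tLam\in\PP$ and $M$, and suppose that $\|w(t)\|\leq\eta\leq1$ for all $t\geq t'$. Then
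\[
\limsup_{t\to\infty}\|\dot y(t)\|\leq\sqrt d\left(2(\beta\rho+\ell)\eta+\frac{\beta U'}{\mu}\|\DL\|\right).
\]
\end{proposition}

\begin{proof}
On the range of $I_h$, the operator $I_hM$ is symmetric with eigenvalues at least $\mu$. Let $e$ be a unit eigenvector with eigenvalue $m$, and set
\[
\phi=\lb A(u)\DL,e\rb,\qquad g=\lb A(w)\DL+r,e\rb,\qquad z=m\lb y,e\rb-\phi.
\]
For $t\geq t'$ we have $|g|\leq(\beta\rho+\ell)\eta$ and $|\dot\phi|\leq\beta U'\|\DL\|$. Since $A(\tu)=A(u)+A(w)$, equation \eqref{eq:error} gives
\[
\lb\dot y,e\rb=g-z,\qquad\text{and hence}\qquad \dot z+mz=mg-\dot\phi.
\]
By variation of constants, $\limsup|z|\leq\sup|g|+\mu^{-1}\sup|\dot\phi|$, with suprema over $t\geq t'$. Therefore $\limsup|\lb\dot y,e\rb|\leq2\sup|g|+\mu^{-1}\sup|\dot\phi|$. Now sum the squares over an orthonormal eigenbasis.
\end{proof}

Suppose that $\mu^a\|w(t)\|\leq C\|\DL\|$ beyond a transient, that $\tLam\in\PP\setminus\{\Lam\}$, and that $\mu\geq1$ and $\mu^a\geq C\rho$. Taking $\eta=C\mu^{-a}\|\DL\|$, we see that \eqref{hyp:RNI} holds beyond a further transient, with $b=\min\{a,1\}$ and the constant $C+1+\sqrt d\,(2(\beta\rho+\ell)C+\beta U')$.

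\section{A linear model problem}\label{sect:example}

We now show that, for the original scheme with $p\geq2$, the constants $\hC_n$ in Theorem~\ref{thm:RNI} must in general grow like $\mu_n^*$.

\subsection{The model and its nudged system}

Let $d=p\geq2$, $I_h=I$, and $\one=(1,\dots,1)$, and consider
\begin{equation}\label{eq:model}
\dot u_k=-\lambda_ku_k+1\quad(k=1,\dots,p),\qquad \Lam=\one,\qquad u\equiv\one,\qquad \PP=(\tfrac12,\tfrac32)^p.
\end{equation}
Thus $F\equiv\one$, and $-L_k$ is the projection onto the $k$th coordinate. Every admissible parameter gives a globally attracting equilibrium in $(0,2)^p$, so the standing assumptions of \cite{MMW} hold. The state error obeys
\begin{equation}\label{eq:model_error}
\dot w=-Sw-\DL,\qquad S:=M+\operatorname{diag}\tLam\geq(\mu+\tfrac12)I.
\end{equation}
Hence $w\to-S^{-1}\DL$ and $\dot w\to0$. For every admissible $\tLam\neq\Lam$, every $M$, and every initial state, it follows that beyond a transient
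\begin{equation}\label{est:model_sync}
\mu\|w\|+\mu\|\dot w\|\leq\|\DL\|.
\end{equation}
This is \eqref{hyp:RNI} with $a=b=C_n=1$.

\subsection{Failure of the original multi-parameter RNI scheme}

Run \eqref{def:RNI}--\eqref{def:original} with $M_n=\mu_nI$, $\mu_n\geq8$, from $\tu(0)=0$ and $\DL^{(0)}=\eps_0\one$. We allow \textit{any} update times at which \eqref{est:model_sync} holds. By symmetry among the coordinates, $w=\omega\one$ and $\DL^{(n)}=\eps_n\one$ for scalars $\omega(t)$ and $\eps_n$.

\begin{proposition}\label{prop:example}
If $0<|\eps_n|<\frac12$, then $\tL^{(n)}$ is invertible, and
\begin{equation}\label{est:example}
\|I_hw^{(n)}\|\,\|(\tL^{(n)})^{-1}\|\leq4\sqrt p,\qquad
|\eps_{n+1}+(p-1)\eps_n|\leq\frac{2p}{\mu_n}|\eps_n|.
\end{equation}
Consequently:
\begin{enumerate}
\item[(i)] At such a stage, any constants for which \eqref{est:RNI} holds satisfy $D_*\hC_n\geq\mu_n/(8\sqrt p)$.
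\item[(ii)] If $p=2$, $\eps_0=\frac14$, and $\mu_n=2^n\mu_0$ with $\mu_0\geq32$, then $\frac3{16}\leq|\eps_n|\leq\frac13$ for all $n$. All iterates are then admissible, and they do not converge to $\Lam$.
\end{enumerate}
\end{proposition}

\begin{proof}
At the end of stage $n$, \eqref{eq:model_error} and \eqref{est:model_sync} read
\[
\mu_n\omega=-\eps_n(1+\omega)-(\omega+\dot\omega),\qquad |\omega|+|\dot\omega|\leq|\eps_n|/\mu_n.
\]
In particular $1+\omega\geq\frac12$. Also $\omega\neq0$, since otherwise $|\eps_n|=|\dot\omega|\leq|\eps_n|/8$. By \eqref{def:original}, $\tL=-\frac12\omega(1+\omega)I$ and $E=\frac p2\mu_n\omega^2\one$. Therefore
\[
\|I_hw\|\,\|\tL^{-1}\|=\frac{2\sqrt p}{1+\omega},\qquad
\eps_{n+1}=\eps_n+\frac{p\mu_n\omega}{1+\omega}=(1-p)\eps_n-p\,\frac{\omega+\dot\omega}{1+\omega},
\]
which gives \eqref{est:example}.

For (i), combine the first bound in \eqref{est:example} with $|\eps_{n+1}|\geq(p-1-p/4)|\eps_n|\geq\frac12|\eps_n|$. For (ii), the ratio $|\eps_{n+1}|/|\eps_n|$ lies between $1-4/\mu_n$ and $1+4/\mu_n$ as long as $0<|\eps_n|<\frac12$. Since $\sum_n4/\mu_n\leq\frac14$, the successive products of these ratios stay between $\frac34$ and $e^{1/4}<\frac43$. The claim follows by induction on $n$.
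\end{proof}

By \eqref{est:example}, $|\eps_{n+1}|\leq2p|\eps_n|$, so a small $\eps_0\neq0$ keeps any prescribed number of iterates admissible, whatever the $\mu_n\geq8$. Taking $\mu_n$ large in (i) then shows, for every $p\geq2$, that \eqref{est:RNI} cannot hold with $\hC_n=C_n$ and a constant $D_*$ independent of the nudging strength.

Part (ii) shows that the convergence assertion fails as well. Given any $D_*>0$, take $\mu_0\geq\max\{32,12D_*\}$. With $\hC_n=C_n=1$ we get $\frac12<\delta_n<1$, so $\sum_n\delta_n=\infty$. With $\rho_0=\sqrt2/4$, the lower bound on $\mu_n$ in \cite[(2.22)]{MMW} is just $\mu_n\geq\frac12$. All the side conditions of \cite[Theorem 2.1]{MMW} thus hold, yet the parameters are not recovered.

The cause is that each of the $p$ parameters is corrected as though it alone were responsible for the whole observed error. For the blockwise scheme with coordinate projections $P_k$, the same computation gives $\eps_{n+1}=-(\omega+\dot\omega)/(1+\omega)$, so that $|\eps_{n+1}|\leq2|\eps_n|/\mu_n$.

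\section{Conclusions}\label{sect:conc}

In finite dimensions, and under the synchronization, invertibility, and admissibility hypotheses of \cite{MMW}, the convergence criteria for RNI and RLS follow from one estimate for a single update. The structural requirement behind them is $RA=I$. It is met by RLS, by one-parameter RNI, and by blockwise RNI. It is not met by the original multi-parameter RNI formula, which can fail to converge however strong the nudging. As in \cite{MMW}, the results are conditional: the state estimate and the non-degeneracy of the update matrices must still be checked for each system.

\end{document}
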